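# The highest vertices of the frequency polygon as a confidence interval for the mode, under independence and strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequency polygon estimates the mode of a density by its highest vertex. We ask what the next highest vertices reveal about the error. Extend the span of the $m$ highest vertices on each side by $t$ times its length plus one and a half bins. For independent observations from any unimodal density, any sample size and any bin width, this interval misses the mode with probability at most $(1+t)^{1-m}$, and the bound is sharp. We then consider sequences with strong mixing coefficients $O(k^{-\rho})$, bounded univariate and bivariate densities and a finite moment, with bin width $n^{-a}$, $0<a<1$. If $\rho>2$ and $a<(\rho-1)/(\rho+1)$, the positions of the highest vertices have asymptotically the same law, in total variation, as under independence, so the interval is uniformly asymptotically valid. Uniform validity fails if $\rho<2$ or $a>(\rho-1)/(\rho+1)$. For $\rho>2$ and a unimodal density with unknown exact peak index $\beta\le1$, a data-driven bin width gives the optimal length $O_P(n^{-\beta/(\beta+2)})$.

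*Keywords:* Frequency polygon; Mode; Confidence interval; Unimodality; Mixing condition; Total variation.

## 1. Introduction

The accuracy of a mode estimator depends on the shape of the density at its peak, which is harder to estimate than the mode itself. This makes error bars difficult to obtain. For the frequency polygon, studied as a density estimator by (Scott, 1985) and (Carbon et al., 1997), mode estimation under strong mixing is considered by (Younso, 2023). The limit theorem stated there is centred at the expectation of the estimator, and it assumes that the estimator stays almost surely in one segment of the polygon. It therefore gives no confidence interval for the mode.

For independent observations from a unimodal law, (Lanke, 1974) shows that the range of a sample of size $n$, extended on each side by $t$ times its length, misses the mode with probability at most $(1+t)^{1-n}$. (Edelman, 1990) obtains an interval from one observation. Neither interval shrinks as data accumulate. (Kuchibhotla et al., 2024) apply Lanke's inequality to estimators computed on independent batches, assuming that their laws are at least asymptotically unimodal. (Doss and Wellner, 2019) give asymptotic intervals for log-concave densities with negative curvature at the mode. The closest work is (Paul and Kuchibhotla, 2025), where finite sample intervals are given with lengths stated to be within a logarithmic or slowly diverging factor of the minimax rate. These shrinking intervals compare counts or spacings with thresholds calibrated under independence.

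In this paper we ask whether a single frequency polygon carries its own error bar: *does the horizontal distance from the highest vertex to the runners-up bound its distance to the mode?*

Let $X_1,\dots,X_n$ be real observations and let $b>0$ be the bin width. For $j\in\mathbb Z$, set
$$I_j=[(j-1)b,jb[,\qquad Y_{i,j}=\mathbf 1\{X_i\in I_j\},\qquad \nu_j=\sum_{i=1}^nY_{i,j}.$$
The frequency polygon interpolates linearly between the vertices $(x_j,\nu_j/(nb))$, where $x_j=(j-1/2)b$. Rank the occupied bins by decreasing count, breaking ties in favour of the bin visited first. Let $\mathcal T_m$ be the set of indices of the first $m$ bins, with $\mathcal T_m=\emptyset$ if fewer than $m$ bins are occupied. The midpoint $\theta_n$ of the first bin maximizes the polygon. It is the indirect estimator of (Younso, 2023).

For $m\ge2$, let $x_-$ and $x_+$ be the smallest and largest of the $x_j$, $j\in\mathcal T_m$, and let $D=x_+-x_-$. For $t>0$, define
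$$\mathcal C=\Big[x_--tD-\tfrac32b,\ \ x_++tD+\tfrac32b\Big]. \tag{1.1}$$
If $\mathcal T_m=\emptyset$, put $D=\infty$ and $\mathcal C=\mathbb R$. Only the ranking of the vertices enters (1.1). No variance or derivative is estimated.

We show that Lanke's bound holds for the $m$ highest vertices, although they are dependent and come from one sample. We then determine, up to boundary cases, the polynomial mixing rates and bin widths for which it holds asymptotically, and we choose $b$ from the data. To our knowledge, both the inequality and the mixing thresholds are new.

## 2. Notations and assumptions

A density is *unimodal about $\theta$* if it is nondecreasing on $]-\infty,\theta]$ and nonincreasing on $[\theta,\infty[$. It may be unbounded, discontinuous or flat at the top. With $\mathcal F_i^j=\sigma(X_i,\dots,X_j)$, the strong mixing coefficients are
$$\alpha(k)=\sup_{i\ge1}\ \sup_{E\in\mathcal F_1^i,\ E'\in\mathcal F_{i+k}^\infty}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|.$$
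Except in Lemma 3.1 and Theorem 4.1, the $X_i$ have a common density $f$. Stationarity is not required. We write
$$p_j=\int_{I_j}f,\qquad A(\epsilon)=\{x:f(x)>f(\theta)-\epsilon\}.$$
A *ghost sample* $X_1^*,X_2^*,\dots$ is an i.i.d. sequence with density $f$, independent of $(X_i)$. Quantities computed from it carry a star. The following assumptions involve constants $K\ge1$ and $\rho>0$.

**H1.** $f$ is unimodal about $\theta$.

**H2.** $f\le K$, and for $i\ne i'$ the pair $(X_i,X_{i'})$ has a density with $|f_{i,i'}(x,y)-f(x)f(y)|\le K$.

**H3.** $\alpha(k)\le Kk^{-\rho}$ for all $k\ge1$.

**H4.** $\mathbb E|X_1|^{1/K}\le K$.

**H5.** There are $\beta,L_1,L_2,\epsilon_0>0$ such that $L_1\epsilon^\beta\le\operatorname{diam}A(\epsilon)\le L_2\epsilon^\beta$ for $0<\epsilon\le\epsilon_0$.

Assumptions H2–H4 correspond to the dependence and moment conditions of (Younso, 2023). H1 imposes monotonicity on each side of the mode, which is not assumed there, but we need no continuity. H5 says that the peak index of (Abraham et al., 2003) is exactly $\beta$. It holds with $\beta=1/2$ for normal densities and with $\beta=1$ for Laplace and exponential densities. It is used only to bound lengths.

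The letter $C$ denotes constants that may change from line to line.

## 3. Preliminaries

The first lemma compares two candidates for a place among the highest vertices.

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be independent. Let $B\subset\mathbb Z$ have $m-1$ elements and let $j,k\notin B$. If $\mathbb P(X_i\in I_j)\ge\mathbb P(X_i\in I_k)$ for every $i$, then*
$$\mathbb P(\mathcal T_m=B\cup\{j\})\ge\mathbb P(\mathcal T_m=B\cup\{k\}).$$

Monotonicity of this kind is classical in ranking problems, see (Hollander et al., 1977). The next lemma is a known use of random signs, see (Rio, 2017, Chapter 1).

**Lemma 3.2.** *Let $(U_s)$ and $(V_s)$ be finite families of random variables, measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+k}^\infty$ respectively. If $\sum_s|U_s|\le u$ and $\sum_s|V_s|\le v$, then $|\sum_s\operatorname{cov}(U_s,V_s)|\le4uv\,\alpha(k)$.*

Let $\mathcal J\subset\mathbb Z$ be finite, let $(e_j)$ be the canonical basis of $\mathbb R^{\mathcal J}$, and put $\nabla_j\phi(z)=\phi(z+e_j)-\phi(z)$. Given an integer $R\ge1$ and numbers $\Gamma,Q\ge1$, we consider functions $\phi$ such that
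$$\sup_z\sum_{j_1,\dots,j_r\in\mathcal J}|\nabla_{j_1}\cdots\nabla_{j_r}\phi(z)|\le\Gamma Q^{-r},\qquad 1\le r\le R+1. \tag{3.1}$$

**Lemma 3.3.** *Assume H2 and H3 with $\rho>2$. Let $b\le1$, let $\nu=(\nu_j)_{j\in\mathcal J}$, and let $\phi$ satisfy (3.1). For every integer $\ell$ with $1\le\ell\le Q$,*
$$|\mathbb E\phi(\nu)-\mathbb E\phi(\nu^*)|\le C\,\Gamma n\left\{\frac{\ell^{-\rho}}Q+\frac{b^{2-2/\rho}}{Q^2}+\Big(\frac\ell Q\Big)^R\right\},$$
*where $C$ depends only on $K,\rho,R$.*

The proof uses the Lindeberg method, developed for mixing sequences by (Rio, 1995). We carry the expansion to arbitrary order and lose no factor depending on the number of bins. These two features give the sharp range of bin widths.

**Lemma 3.4.** *Let $\Omega'\subset\Omega$ be finite sets, with $\Omega\neq\emptyset$. For $\omega\in\Omega$, let $v_\omega\in[0,\infty[^{\mathcal J}$ have coordinate sum at most $2m$. For $Q\ge1$, the function*
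$$\phi(z)=\sum_{\omega\in\Omega'}e^{v_\omega\cdot z/Q}\Big/\sum_{\omega\in\Omega}e^{v_\omega\cdot z/Q}$$
*satisfies (3.1), with $\Gamma$ depending only on $m$ and $R$.*

Exponential smoothing of a maximum follows (Chatterjee, 2005) and (Chernozhukov et al., 2013). To remove the smoothing, we shall use a multinomial version of the integration by parts that controls overlaps in spin glasses (Talagrand, 2011).

## 4. Main results

We begin with the finite sample answer to our question.

**Theorem 4.1.** *Suppose that, conditionally on some $\sigma$-algebra, $X_1,\dots,X_n$ are independent and each has a density unimodal about $\theta$. Then, for all $n\ge1$, $b>0$, $m\ge2$ and $t>0$,*
$$\mathbb P(\theta\notin\mathcal C)\le(1+t)^{1-m}. \tag{4.1}$$
*For i.i.d. uniform observations on $[0,1]$, with $\theta=0$ and $b=1/N$, the left side tends to $(1+t)^{1-m}$ as $N\to\infty$, uniformly in $n\ge m$.*

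**Remark.** If $\theta_n'$ is the position of the second highest vertex, the case $m=2$ gives
$$\mathbb P\Big(\mathcal T_2\ne\emptyset,\ \ |\theta_n-\theta|>s\,|\theta_n-\theta_n'|+\tfrac32b\Big)\le\frac1s,\qquad s>1.$$
Summing (4.1) shows that, with probability at least $1-1/t$, the intervals cover $\theta$ for all $m\ge2$ at once. Besides i.i.d. samples, the theorem covers volatility models $X_i=\theta+\sigma_i\xi_i$. Here the $\xi_i$ are i.i.d. with a density unimodal about $0$, and $(\sigma_i)$ is any positive process independent of them.

For general mixing sequences, we compare the highest vertices with those of the ghost sample. This comparison needs no unimodality.

**Theorem 4.2.** *Assume H2–H4 with $\rho>2$. Let $m\ge1$ and*
$$0<a<\frac{\rho-1}{\rho+1}. \tag{4.2}$$
*There are $C,\eta>0$, depending only on $K,\rho,a,m$, such that for all $n\ge2$ and $b\ge n^{-a}$,*
$$\sup_{\mathcal B}|\mathbb P(\mathcal T_m\in\mathcal B)-\mathbb P(\mathcal T_m^*\in\mathcal B)|\le Cb^\eta\sqrt{\log n},$$
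*where $\mathcal B$ ranges over all families of finite subsets of $\mathbb Z$.*

For $m=1$ and $b=n^{-a}$, it follows that every limit law or rate in probability for $\theta_n$ under independence also holds under mixing. Theorems 4.1 and 4.2 together give the following corollary.

**Corollary 4.1.** *Assume H1–H4 with $\rho>2$, and (4.2). For $n\ge2$, $b\ge n^{-a}$, $m\ge2$ and $t>0$,*
$$\mathbb P(\theta\notin\mathcal C)\le(1+t)^{1-m}+Cb^\eta\sqrt{\log n}.$$

The next theorem shows that neither threshold can be improved, however large $m$ and $t$ are.

**Theorem 4.3.** *Fix $m\ge2$, $t>0$, $\rho>0$ and $0<a<1$, and let $b=n^{-a}$. Suppose that $\rho<2$ or $a>(\rho-1)/(\rho+1)$. For every large $n$, there is a sequence satisfying H1–H4 with $K=4$, whose density has a unique mode $\theta$, such that $\mathbb P(\theta\notin\mathcal C)\ge1/3$.*

**Remark.** The sequence in Theorem 4.3 depends on $n$, so the theorem rules out validity that is uniform over H1–H4, as in Corollary 4.1. Taking $t$ large shows that the conclusion of Theorem 4.2 fails as well for $m\ge2$. The boundary between the two regions is left open. For comparison, condition (4.1) of (Younso, 2023), used there for almost sure consistency, requires $a<(\rho-3)/(\rho+3)$. For $b=n^{-1/3}$ this means $\rho>6$, whereas our threshold is $\rho=2$.

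We now choose the bin width. Fix $a$ as in (4.2), and let $\mathcal W_n$ be the set of integer powers of $2$ in $[n^{-a},e^{-\sqrt{\log n}}]$. Write $D(b)$ for the span $D$ computed from $X_1,\dots,X_n$ with width $b$. Let
$$\hat b\in\arg\min_{b\in\mathcal W_n}D(b)^2/b, \tag{4.3}$$
taking the smallest minimizer. With $g_n=\lceil\sqrt n\,\rceil$, let $\widetilde{\mathcal C}$ and $\tilde\theta_n$ be the interval (1.1) and the position of the highest vertex, both computed with width $\hat b$ from $X_{n+g_n+1},\dots,X_{2n+g_n}$.

**Theorem 4.4.** *Assume H1–H4 with $\rho>2$, and (4.2). Fix $m\ge2$ and $t>0$. Then*
$$\mathbb P(\theta\notin\widetilde{\mathcal C})\le(1+t)^{1-m}+o(1),$$
*uniformly over the sequences satisfying these assumptions. If H5 also holds and $\beta/(\beta+2)\le a$, then the length of $\widetilde{\mathcal C}$ and $|\tilde\theta_n-\theta|$ are $O_P(n^{-\beta/(\beta+2)})$.*

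**Remark.** The choice $a=1/3$ works for every $\rho>2$ and every $\beta\le1$, without knowledge of either. This includes every exact peak index that a Lipschitz density can have. The rate is minimax already for independent data, by (Arias-Castro et al., 2022, Theorem 2), whose exponent is our $1/\beta$. At a normal peak it is $n^{-1/5}$ in probability, while the almost sure bound in Theorem 4.3 of (Younso, 2023) is at best $(\log n/n)^{1/6}$.

### 4.1. Numerical values

No simulation is needed to calibrate the interval. Under the assumptions of Theorem 4.1, coverage of 95% is obtained with $t\ge20^{1/(m-1)}-1$.

| $m$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $t$ (rounded up) | 19 | 3.48 | 1.72 | 0.83 | 0.40 |

For example, with $m=6$ the interval is $16.3$ bins long when the six highest vertices are consecutive. It widens when they are scattered.

## 5. Proofs

**Proof of Lemma 3.1.** We may assume $j\ne k$. Condition on the set $U=\{i:X_i\in I_j\cup I_k\}$ and on the bins of all other observations. The set $G=\{i:X_i\in I_j\}$ then contains each $i\in U$ independently, with a probability $q_i\ge1/2$.

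Let $\mathcal U$ be the family of values of $G$ for which $\mathcal T_m=B\cup\{j\}$. Moving an observation from $I_k$ to $I_j$ increases $\nu_j$, decreases $\nu_k$ and leaves the other bins unchanged. Hence $\mathcal U$ is closed under taking supersets in $U$. The ranking depends only on which observations each bin contains, so $\mathcal T_m=B\cup\{k\}$ exactly when $U\setminus G\in\mathcal U$. The set $U\setminus G$ contains each $i$ independently with probability $1-q_i\le q_i$. It is therefore no more likely than $G$ to belong to $\mathcal U$. □

**Proof of Lemma 3.2.** For fixed signs $\varsigma_s=\pm1$, the covariance inequality for bounded strongly mixing variables gives
$$\Big|\operatorname{cov}\Big(\sum_s\varsigma_sU_s,\ \sum_s\varsigma_sV_s\Big)\Big|\le4uv\,\alpha(k).$$
The average of this covariance over all choices of signs is $\sum_s\operatorname{cov}(U_s,V_s)$. □

**Proof of Lemma 3.3.** Put $Y_i=(Y_{i,j})_{j\in\mathcal J}$, which is $0$ or a basis vector. Let $S_i=Y_1+\dots+Y_i$, with $S_i=0$ for $i\le0$. The functions $\psi_i(z)=\mathbb E\phi(z+Y_{i+1}^*+\dots+Y_n^*)$ satisfy (3.1), and
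$$\mathbb E\phi(\nu)-\mathbb E\phi(\nu^*)=\sum_{i=1}^n\Delta_i,$$
where
$$\Delta_i=\mathbb E\psi_i(S_{i-1}+Y_i)-\mathbb E\psi_i(S_{i-1}+Y_i^*)=\sum_j\mathbb E\big[(Y_{i,j}-p_j)\nabla_j\psi_i(S_{i-1})\big].$$
For any function $F$ and any $k\ge1$, telescoping gives
$$F(S_{k-1})=F(S_{k-\ell})+\sum_{\max(0,k-\ell)<k'<k}\ \sum_jY_{k',j}\nabla_jF(S_{k'-1}). \tag{5.1}$$

Fix $i$. A *chain of order $r$* is a sequence $i=i_0>i_1>\dots>i_r\ge1$ whose steps are all smaller than $\ell$. There are at most $\ell^r$ such chains. For a chain and $\mathbf j=(j_0,\dots,j_r)\in\mathcal J^{r+1}$, put
$$W_{\mathbf j}=(Y_{i,j_0}-p_{j_0})\prod_{s=1}^rY_{i_s,j_s},\qquad\nabla_{\mathbf j}=\nabla_{j_0}\cdots\nabla_{j_r}.$$
Then $\sum_{\mathbf j}|W_{\mathbf j}|\le2$. Applying (5.1) $R$ times yields
$$\Delta_i=\sum_{r=0}^{R-1}\ \sum_{\text{order }r}\ \sum_{\mathbf j}\mathbb E\big[W_{\mathbf j}\nabla_{\mathbf j}\psi_i(S_{i_r-\ell})\big]+\sum_{\text{order }R}\ \sum_{\mathbf j}\mathbb E\big[W_{\mathbf j}\nabla_{\mathbf j}\psi_i(S_{i_R-1})\big].$$
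By (3.1), the last term is at most $2\Gamma\ell^RQ^{-R-1}$ in absolute value. We split each of the other expectations into a covariance and a product of expectations.

By Lemma 3.2, the covariances of order $r$ contribute at most
$$\ell^r\cdot8\Gamma Q^{-r-1}\alpha(\ell)\le8K\Gamma\ell^{-\rho}/Q.$$

The products vanish for $r=0$. For $r\ge1$, we have $\mathbb EW_{\mathbf j}=\mathbb P(\{X_i\in I_{j_0}\}\cap E)-p_{j_0}\mathbb P(E)$ for an event $E\in\mathcal F_1^{i_1}$ contained in $\{X_{i_1}\in I_{j_1}\}$. By H2, both terms are at most $2K^2b^2$. Thus
$$|\mathbb EW_{\mathbf j}|\le\min\{\alpha(i-i_1),\,2K^2b^2\}.$$
At most $\ell^{r-1}$ chains share a given $i_1$. Hence the products of order $r$ contribute at most
$$\Gamma Q^{-r-1}\ell^{r-1}\sum_{k\ge1}\min\{Kk^{-\rho},2K^2b^2\}\le C\Gamma Q^{-2}b^{2-2/\rho}.$$
Summing over $r$ and $i$ completes the proof. □

**Proof of Lemma 3.4.** Let $\langle\cdot\rangle_z$ denote expectation over independent $\omega_1,\omega_2,\dots$, drawn with probabilities proportional to $e^{v_\omega\cdot z/Q}$. If $F$ depends on $\omega_1,\dots,\omega_k$, then
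$$\partial_j\langle F\rangle_z=Q^{-1}\big\langle F\,(v_{\omega_1,j}+\dots+v_{\omega_k,j}-kv_{\omega_{k+1},j})\big\rangle_z.$$
Start from $\phi(z)=\langle\mathbf 1\{\omega_1\in\Omega'\}\rangle_z$ and put $V=v_{\omega_1}+\dots+v_{\omega_{r+1}}$. Differentiating $r$ times gives
$$|\partial_{j_1}\cdots\partial_{j_r}\phi(z)|\le r!\,Q^{-r}\langle V_{j_1}\cdots V_{j_r}\rangle_z.$$
The corresponding finite difference is the average of this derivative over the points $z+\sum_sy_se_{j_s}$, $y\in[0,1]^r$. Such a shift multiplies the probability of each $\omega$ by at most $e^{2mr}$. Therefore
$$|\nabla_{j_1}\cdots\nabla_{j_r}\phi(z)|\le r!\,e^{2mr(r+1)}Q^{-r}\langle V_{j_1}\cdots V_{j_r}\rangle_z.$$
Since $\sum_jV_j\le2m(r+1)$, summing over the indices gives (3.1). □

**Proof of Theorem 4.1.** By conditioning, we may assume that the $X_i$ are independent. Relabel the bins by a shift so that $\theta\in I_0$. For each $i$, the probability $\mathbb P(X_i\in I_j)$ is then nonincreasing in $j\ge1$.

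Suppose that $\theta$ lies to the left of $\mathcal C$, and let $u=\min\mathcal T_m$ and $v=\max\mathcal T_m$. Since $x_u-\theta\le(u+1/2)b$, we have $u-1>t(v-u)$. Hence
$$u>1\qquad\text{and}\qquad v-u<\frac{v-1}{1+t}. \tag{5.2}$$
Fix $v\ge2$, and put $N=v-1$ and $N'=\lfloor N/(1+t)\rfloor$. By (5.2), the other $m-1$ elements of $\mathcal T_m$ lie in the set $E'$ of the last $N'$ elements of $E=\{1,\dots,N\}$. We may assume $N'\ge m-1$. For a subset $B$ of $E$ with $m-1$ elements, let $w(B)=\mathbb P(\mathcal T_m=B\cup\{v\})$.

Choose such a $B$ uniformly. Keep $B\cap E'$, and replace $B\setminus E'$ by a uniformly chosen subset of $E'\setminus B$ of the same size. By symmetry, the resulting set $B'$ is a uniform $(m-1)$-subset of $E'$. Each replacement moves one index to a larger, unused index. Applying Lemma 3.1 once for each replacement gives $w(B')\le w(B)$. Taking expectations,
$$\sum_{B\subset E'}w(B)\le\frac{\binom{N'}{m-1}}{\binom N{m-1}}\sum_{B\subset E}w(B)\le(1+t)^{1-m}\sum_{B\subset E}w(B).$$
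Summing over $v$, we obtain
$$\mathbb P(\theta\text{ is to the left of }\mathcal C)\le(1+t)^{1-m}\,\mathbb P(\emptyset\ne\mathcal T_m\subset\{1,2,\dots\}).$$
The same argument applies on the other side, with the event $\emptyset\ne\mathcal T_m\subset\{-1,-2,\dots\}$. These two events are disjoint, which proves (4.1).

In the uniform example, $X_1,\dots,X_m$ fall in distinct bins with probability tending to one. Given $\mathcal T_m\ne\emptyset$, symmetry makes $\mathcal T_m$ a uniform $m$-subset of the $N$ bins, whatever $n$ is. Thus $(x_-,x_+)$ converges in law to the extremes $(U_{(1)},U_{(m)})$ of $m$ independent uniform variables. The probability of missing $0$ tends to
$$\mathbb P\big(U_{(1)}/U_{(m)}>t/(1+t)\big)=(1+t)^{1-m}.\qquad\square$$

**Proof of Theorem 4.2.** By enlarging $C$, we may assume that $n$ is large and $b$ is small. Condition (4.2) says that $(\rho+1)(1-a)/2>1$. We can therefore choose $\eta>0$ with
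$$3\eta\le1-\frac2\rho,\qquad(\rho+1)\Big(\frac{1-a}2-2\eta\Big)\ge1+\eta.$$
Set
$$Q=b^\eta\sqrt{nb},\qquad\ell=\lfloor Qn^{-\eta}\rfloor,\qquad R=\lceil1+1/\eta\rceil.$$
Then $Q\ge\ell\ge\frac12n^{(1-a)/2-2\eta}\ge1$. After multiplication by $n$, the three terms in Lemma 3.3 are at most $Cn^{-\eta}$, $b^{1-2/\rho-2\eta}$ and $n^{-\eta}$. Since $b\ge1/n$, every function $\phi$ of Lemma 3.4 satisfies
$$|\mathbb E\phi(\nu)-\mathbb E\phi(\nu^*)|\le Cb^\eta. \tag{5.3}$$

*Step 1: smoothing.* Let $\mathcal J$ index the bins meeting $[-n^{2K},n^{2K}]$, so that $m<|\mathcal J|\le Cn^{2K+1}$. By H4, each of the two samples lies in these bins with probability at least $1-K/n$. Let $\mu_z$ be the probability on $m$-subsets $B$ of $\mathcal J$ proportional to $\exp(\sum_{j\in B}z_j/Q)$. Passing to the complement if necessary, assume $\emptyset\notin\mathcal B$, and put
$$\phi_1(z)=\mu_z(\mathcal B),\qquad\phi_2(z)=\sum_B\mu_z(B)^2.$$
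Both functions have the form in Lemma 3.4. For $\phi_2$, take $\Omega$ to be the set of pairs $(B,B')$, with $v_{(B,B')}=\mathbf 1_B+\mathbf 1_{B'}$, and let $\Omega'$ be the diagonal.

Suppose that the sample lies in the bins of $\mathcal J$. If $\mathcal T_m\ne\emptyset$, then $\mathcal T_m$ maximizes $\mu_\nu$, so $\mu_\nu(\mathcal T_m)\ge\phi_2(\nu)$. If $\mathcal T_m=\emptyset$, then $\mu_\nu$ has at least two maximizers, so $\phi_2(\nu)\le1/2$. In both cases
$$|\mathbf 1\{\mathcal T_m\in\mathcal B\}-\phi_1(\nu)|\le2(1-\phi_2(\nu)).$$
The same holds for the ghost sample. Applying (5.3) to $\phi_1$ and $\phi_2$ gives
$$|\mathbb P(\mathcal T_m\in\mathcal B)-\mathbb P(\mathcal T_m^*\in\mathcal B)|\le Cb^\eta+4\,\mathbb E[1-\phi_2(\nu^*)]. \tag{5.4}$$
Let $u_j(z)=\mu_z\{B:j\in B\}$, so that $\sum_ju_j=m$. For independent $B,B'$ with law $\mu_z$, the probability that $B\ne B'$ is at most the mean size of $B\setminus B'$. Hence
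$$1-\phi_2\le\sum_ju_j(1-u_j). \tag{5.5}$$

*Step 2: integration by parts.* We have $p_j\le Kb$ and $nb\ge n^{1-a}$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
$$\max_{j\in\mathcal J}|\nu_j^*-np_j|\le C\sqrt{nb\log n}. \tag{5.6}$$
The expectation of this maximum obeys a bound of the same order, also for a sample of size $n+1$. Put $\nu^+=\nu^*+Y_{n+1}^*$. By exchangeability,
$$\begin{aligned}
\frac1{n+1}\mathbb E\big[(\nu_j^+-(n+1)p_j)\,u_j(\nu^+)\big]&=\mathbb E\big[(Y_{n+1,j}^*-p_j)\,u_j(\nu^+)\big]\\
&=p_j\,\mathbb E\Big[\nabla_ju_j(\nu^*)-\sum_kp_k\nabla_ku_j(\nu^*)\Big].
\end{aligned} \tag{5.7}$$
Since $\sum_ju_j=m$, the sum over $j$ of the left side is at most $C\sqrt{b\log n/n}$.

Adding $e_k$ to $z$ multiplies the odds of $\{k\in B\}$ by $e^{1/Q}$. It leaves unchanged the conditional laws of $B$ given this event and given its complement. As $Q\ge1$, it follows that
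$$\frac{u_k(1-u_k)}{2Q}\le\nabla_ku_k\le\frac{2u_k}Q,\qquad\sum_B|\mu_{z+e_k}(B)-\mu_z(B)|=2\nabla_ku_k(z).$$
In particular, $\sum_{j,k}|\nabla_ku_j|\le4m^2/Q$. Summing (5.7) over $j$ therefore gives
$$\mathbb E\sum_jp_j\,u_j(\nu^*)(1-u_j(\nu^*))\le CQ\sqrt{\frac{b\log n}n}+Cb^2\le Cb^{1+\eta}\sqrt{\log n}. \tag{5.8}$$

*Step 3: bins of small probability.* By H4, the interval $[-(2K)^K,(2K)^K]$ has mass at least $1/2$. For a small $c_0=c_0(K)>0$, the bins that meet it and have $p_j<3c_0b$ carry mass at most $1/4$. Hence at least $1/(4Kb)\ge m$ bins of $\mathcal J$ have $p_j\ge3c_0b$.

On the event (5.6), if $B$ contains an index with $p_j<c_0b$, one exchange increases its total count by at least $c_0nb$. These sets $B$ thus have total $\mu_{\nu^*}$-mass at most $|\mathcal J|^me^{-c_0nb/Q}\le C/n$. Consequently
$$\mathbb E\sum_{j:\,p_j<c_0b}u_j(\nu^*)\le C/n.$$
Using (5.8) for the other indices in (5.5), we get $\mathbb E[1-\phi_2(\nu^*)]\le Cb^\eta\sqrt{\log n}$. The theorem follows from (5.4). □

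**Proof of Theorem 4.3.** Cut the time axis into blocks of length $\ell$. Independently for each block, draw a random density $g$ on $[0,1]$, and then draw the observations of that block independently from $g$. With probability $1-\pi$, the density $g$ equals a fixed $g_0$. Otherwise the block is called *special*. We shall arrange that
$$\mathbb Eg(x)=1,\qquad\mathbb Eg(x)^2\le3,\qquad\pi\le\ell^{-\rho}. \tag{5.9}$$
The marginal law is then uniform, and the bivariate densities are at most $3$.

We have $\alpha(k)=0$ for $k\ge\ell$. For $k<\ell$, the past and the future share at most one block. Forcing $g=g_0$ in that block makes them independent and changes any probability by at most $\pi$. Hence $\alpha(k)\le3\pi\le3k^{-\rho}$.

Let $h=1/\lfloor1/((m+1)b)\rfloor$. For large $n$ we have $(m+1)b\le h\le(m+2)b$, so an interval $[x,x+h[$ contains at least $m$ whole bins.

*Case 1: $a>(\rho-1)/(\rho+1)$.* Put
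$$\tau=\min\{1/(\rho+1),\,1-a\},\qquad\ell=\lfloor n^\tau\rfloor,\qquad\pi=\ell/n.$$
Then $\tau>(1-a)/2$, so $\sqrt{nb\log n}=o(\ell)$. Let $g_0=1$. In a special block, let $g$ be uniform on a cell $H$, chosen uniformly among the $1/h$ equal cells of $[0,1[$. Since $\pi\le b\le h$ and $\ell^{\rho+1}\le n$, (5.9) holds.

With probability tending to $e^{-1}$, exactly one block meeting $\{1,\dots,n\}$ is special, and this block is fully observed. Condition on the densities of the blocks in such a configuration. The mean count of a bin inside $H$ exceeds that of any bin disjoint from $H$ by at least $\ell/(m+2)$. All mean counts are at most $2nb$. By Bernstein's inequality, all counts lie within $C\sqrt{nb\log n}$ of their means with probability tending to one. In that case the $m$ highest bins all meet $H$, and $\mathcal C$ lies within $O(b)$ of $H$. Since $H$ is uniformly located, $\liminf\mathbb P(0\notin\mathcal C)\ge e^{-1}$.

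*Case 2: $\rho<2$ and $a\le(\rho-1)/(\rho+1)$.* Put
$$H=[\tfrac12,\tfrac12+h[,\qquad\pi=h^2,\qquad\ell=\lfloor h^{-2/\rho}\rfloor.$$
Special blocks use $g_1=\mathbf 1_H/h$, and the others use $g_0=(1-\pi g_1)/(1-\pi)$. Again (5.9) holds.

Let $Z$ be the number of indices $i\le n$ in special blocks. Since $a(2+2/\rho)\le2(\rho-1)/\rho<1$, we have $n\pi/\ell\asymp nb^{2+2/\rho}\to\infty$. By the binomial central limit theorem, $(Z-n\pi)/\sqrt{n\pi\ell}$ is asymptotically standard normal. Also, since $\rho<2$,
$$\frac{n\pi\ell}{nb\log n}\asymp\frac{b^{1-2/\rho}}{\log n}\longrightarrow\infty.$$
The conditional densities of the $n$ observations add up to $n+(Z-n\pi)(g_1-1)/(1-\pi)$ on $[0,1]$. When $Z>n\pi$, the conditional mean count of a bin inside $H$ therefore exceeds that of any bin disjoint from $H$ by at least $(Z-n\pi)/(m+2)$. With probability tending to one, $Z\le nb$ and all conditional means are at most $3nb$. Bernstein's inequality, used as in Case 1, gives $\liminf\mathbb P(0\notin\mathcal C)\ge1/2$.

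Finally, apply to every observation the increasing map that sends the uniform law to the density $1+\kappa(1-2x)$ on $[0,1]$, whose unique mode is $0$. The mixing coefficients are unchanged, and H1–H4 hold with $K=4$ for small $\kappa>0$. For fixed $n$, the probability that some $X_i$, $i\le n$, changes bin tends to zero with $\kappa$. Since $e^{-1}>1/3$, the theorem follows. □

**Proof of Theorem 4.4.** Theorem 4.2 applies to each of the two subsamples, and its errors satisfy
$$\sum_{b\in\mathcal W_n}Cb^\eta\sqrt{\log n}\le Ce^{-\eta\sqrt{\log n}}\sqrt{\log n}\longrightarrow0. \tag{5.10}$$
Let $\mathcal C'(b)$ be the interval computed from the second subsample with width $b$. Then
$$\mathbb P(\theta\notin\widetilde{\mathcal C})\le\sum_{b\in\mathcal W_n}\big\{\mathbb P(\hat b=b)\,\mathbb P(\theta\notin\mathcal C'(b))+\alpha(g_n)\big\}.$$
As $|\mathcal W_n|=O(\log n)$, the coverage statement follows from Corollary 4.1.

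Now assume H5, and put $\epsilon_n=n^{-1/(\beta+2)}$ and $r_n=\epsilon_n^\beta$, so that $nr_n\epsilon_n^2=1$. Constants may now depend on $f$.

*Step 1: widths of order $r_n$.* Fix $\Lambda\ge1$ and an integer $q>\beta/2$, and let $r_n/\Lambda\le b\le\Lambda r_n$. In this step, constants may also depend on $\Lambda$. Rosenthal's inequality gives $\mathbb E|\nu_j^*-np_j|^{2q}\le C(nb)^{q-1}np_j$. Since $(nb\epsilon_n)^2\ge nb/\Lambda$,
$$\mathbb P(|\nu_j^*-np_j|\ge x\,nb\epsilon_n)\le C(p_j/b)\,x^{-2q}. \tag{5.11}$$
For $x\ge1$, the bins meeting $A(x\epsilon_n)$ have total mass at most $Cx^\beta b$. This follows from H5 if $x\epsilon_n\le\epsilon_0$, and from $1\le(x\epsilon_n/\epsilon_0)^\beta$ otherwise.

Fix $\lambda\ge1$ with $L_1\lambda^\beta\ge(m+2)\Lambda$, and set $y_n=nb(f(\theta)-2\lambda\epsilon_n)$. For large $n$, we have $y_n>0$ and the interval $A(\lambda\epsilon_n)$ contains $m$ whole bins. By (5.11), these $m$ bins all have counts at least $y_n$, except with probability $C\lambda^{-2q}$.

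For $k\ge2$, a bin meeting $A(2^{k+1}\lambda\epsilon_n)$ but not $A(2^k\lambda\epsilon_n)$ has mean count at most $y_n-2^{k-1}\lambda nb\epsilon_n$. Hence the probability that some bin disjoint from $A(4\lambda\epsilon_n)$ has count at least $y_n$ is at most
$$C\sum_{k\ge2}(2^k\lambda)^{\beta-2q}\le C\lambda^{\beta-2q}.$$
Outside these two events, $\mathcal T_m^*\ne\emptyset$ and all its bins meet $A(4\lambda\epsilon_n)$. As $\lambda$ can be taken arbitrarily large, the $m$ highest ghost vertices lie within $O_P(r_n)$ of $\theta$, uniformly over these widths. By Theorem 4.2, the same holds for both subsamples when $b\in\mathcal W_n$.

*Step 2: the span is rarely much shorter than $r_n$.* We flatten the peak, as in the water-filling argument of (Cai et al., 2024). Put
$$y=f(\theta)-\epsilon_n,\qquad\zeta=\int(f-y)_+,\qquad\bar f=\frac{\min(f,y)}{1-\zeta}.$$
By H5,
$$\int\frac{f^2}{\bar f}=(1-\zeta)\Big(1+\zeta+\frac1y\int(f-y)_+^2\Big)\le1+\frac{L_2\epsilon_n^{\beta+2}}y\le1+\frac Cn.$$
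For i.i.d. samples of size $n$, the Cauchy–Schwarz inequality then gives $\mathbb P_f(E)\le C\,\mathbb P_{\bar f}(E)^{1/2}$ for every event $E$.

The density $\bar f$ is unimodal about every point of $A(\epsilon_n)$. Choose two such points at distance $L_1r_n/2$. Let $0<x<L_1r_n/16$, and consider (1.1) with $t$ replaced by $s=L_1r_n/(8x)$. Since $b\le D$, on the event $D\le x$ this interval has length at most $(4+2s)x<L_1r_n/2$. It therefore misses one of the two points. Theorem 4.1 gives
$$\mathbb P_{\bar f}(D\le x)\le\frac2{1+s}\le\frac{16x}{L_1r_n},$$
and the last bound is trivial for larger $x$. Hence, for all $b,x>0$,
$$\mathbb P(D^*(b)\le x)\le C\sqrt{x/r_n}. \tag{5.12}$$

*Step 3: the selected width.* Since $\beta/(\beta+2)\le a$, for large $n$ there is a width $b_0\in\mathcal W_n\cap[r_n,2r_n]$. Let $\delta>0$. By Step 1, there is an $M$ such that $D(b_0)^2/b_0\le Mr_n$ with probability at least $1-\delta$ for large $n$. On this event, (4.3) and $D(\hat b)\ge\hat b$ give
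$$\hat b\le Mr_n,\qquad D(\hat b)\le(M\hat br_n)^{1/2}.$$
By (5.10), (5.12) and summation of a geometric series,
$$\sum_{b\in\mathcal W_n,\ b<r_n/\Lambda}\mathbb P\big(D(b)\le(Mbr_n)^{1/2}\big)\le C(M/\Lambda)^{1/4}+o(1),$$
with $C$ independent of $\Lambda$. For a large enough $\Lambda\ge M$, it follows that $\hat b\in[r_n/\Lambda,\Lambda r_n]$ with probability at least $1-2\delta$ for large $n$.

This range contains a bounded number of widths of $\mathcal W_n$. Applying Step 1 to the second subsample at each of them shows that its $m$ highest vertices at width $\hat b$ lie within $O_P(r_n)$ of $\theta$. One of these vertices is $\tilde\theta_n$, and the length of $\widetilde{\mathcal C}$ is at most $4+2t$ times their span. Both assertions follow. □

## References

Abraham, C., Biau, G., Cadre, B., 2003. Simple estimation of the mode of a multivariate density. The Canadian Journal of Statistics 31, 23–34.

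Arias-Castro, E., Qiao, W., Zheng, L., 2022. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. Electronic Journal of Statistics 16. arXiv:2104.07870.

Cai, T.T., Chen, R., Zhu, Y., 2024. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity, and uncertainty principles. The Annals of Statistics 52. arXiv:2305.00164.

Carbon, M., Garel, B., Tran, L.T., 1997. Frequency polygons for weakly dependent processes. Statistics & Probability Letters 33, 1–13.

Chatterjee, S., 2005. A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. The Annals of Statistics 41, 2786–2819.

Doss, C.R., Wellner, J.A., 2019. Inference for the mode of a log-concave density. The Annals of Statistics 47, 2950–2976.

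Edelman, D., 1990. A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. The American Statistician 44, 285–287.

Hollander, M., Proschan, F., Sethuraman, J., 1977. Functions decreasing in transposition and their applications in ranking problems. The Annals of Statistics 5, 722–733.

Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L., 2024. The HulC: confidence regions from convex hulls. Journal of the Royal Statistical Society, Series B 86, 586–622.

Lanke, J., 1974. Interval estimation of a median. Scandinavian Journal of Statistics 1, 28–32.

Paul, M., Kuchibhotla, A.K., 2025. Finite sample valid confidence sets of mode. arXiv:2503.23711.

Rio, E., 1995. About the Lindeberg method for strongly mixing sequences. ESAIM: Probability and Statistics 1, 35–61.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Scott, D.W., 1985. Frequency polygons: theory and application. Journal of the American Statistical Association 80, 348–354.

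Talagrand, M., 2011. Mean Field Models for Spin Glasses, Volume I. Springer.

Younso, A., 2023. Consistency of the frequency polygon estimators of density mode for strongly mixing processes. Communications in Statistics – Theory and Methods 52, 2182–2197.
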